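\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\LID}{\texttt{LID}}

\title{On Interpolation, Intrinsic Dimension, and Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that fits noisy labels exactly can overfit in a benign, tempered, or catastrophic way. The Nadaraya--Watson interpolator, which averages labels with weights $\|x-X_i\|^{-\beta}$, shows all three behaviours as $\beta$ varies. Its limiting error in the tempered regime has been known only through bounds that do not match, and which assume that the inputs have a density. We determine this error exactly on arbitrary countable unions of submanifolds. If $a\le 1$ is the ratio of the local intrinsic dimension to $\beta$, the interpolator retains a fraction $1-a$ of the noise variance, and labels flipped with probability $q$ produce the error $\frac12-\frac1{\pi a}\arctan((1-2q)\tan\frac{\pi a}2)$. The reason is that the variance of the interpolator is governed by the logarithmic derivative of a convolution, the type of quantity through which diffusion models reveal intrinsic dimension. The same link characterizes pointwise consistency for every atomless input distribution, and shows that the limiting fraction can take only finitely many values. We also prove that the best pointwise risk of any bandwidth-free kernel is the noise variance divided by $2\log n$, half that of the classical Hilbert kernel. Finally, no decreasing radial kernel is consistent in two different dimensions, whereas an exponent estimated from the data is consistent in all of them.
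\end{abstract}

\section{Introduction}

Many learning methods fit their training labels exactly, even when these are noisy. \citet{mallinar} distinguish three outcomes. Overfitting is \emph{benign} if the excess test error vanishes as the sample grows, \emph{tempered} if it persists but is small when the noise is small, and \emph{catastrophic} otherwise. The full description of a method is its \emph{overfitting profile}, the limiting test error as a function of the noise. For the nearest neighbour rule the profile has been known since \citet{cover}, but exact profiles are rare.

One of the oldest interpolating rules is that of \citet{shepard}, the Nadaraya--Watson estimator with a singular kernel. Given labelled points $(X_i,Y_i)\in\R^D\times\R$, it predicts
\begin{equation}\label{eq:nw}
\hat f_n(x)=\sum_{i=1}^n w_iY_i,\qquad w_i=\frac{\|x-X_i\|^{-\beta}}{\sum_{j=1}^n\|x-X_j\|^{-\beta}},
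\end{equation}
with $\hat f_n(X_i)=Y_i$ by continuity. It has no bandwidth, and rules of this kind also arise as limits of wide and deep neural networks \citep{radhakrishnan}. For inputs with a density, \citet{devroye} proved that $\beta=D$, the \emph{Hilbert kernel}, is benign. \citet{barzilai} recently showed that $\beta<D$ can be catastrophic and that $\beta>D$ is tempered. When labels are flipped with probability $q$, their bounds place the tempered error between a power of $q$ and $q$ times a power of $\log(1/q)$. This leaves open the profile itself, even its order in $q$, as well as the behaviour of the rule on general input distributions.

Our answer starts from an idea developed for diffusion models. \citet{leung}, completing the analysis of the FLIPD estimator of \citet{kamkari}, proved that the local intrinsic dimension (LID) of data is the limit of a derivative: one convolves the data distribution with a Gaussian or uniform kernel, and differentiates the logarithm of the result in the log scale $\delta$. The interpolator computes such a derivative implicitly. For a suitable convolution $\Phi_\beta$ and a random log scale $\delta_n$,
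\begin{equation}\label{eq:main}
\E\sum_{i=1}^n w_i^2=1-\frac1\beta\,\E\left[\frac{\partial}{\partial\delta}\log\Phi_\beta(x,\delta)\Big|_{\delta=\delta_n}\right].
\end{equation}
The left-hand side is the fraction of the noise variance that reaches the prediction. The identity is exact for every $n\ge2$ and every atomless distribution.

We use this link to obtain the exact profile, for regression and classification, on unions of submanifolds of varying dimensions. Read in the other direction, it tells us for which distributions a profile exists at all. Since a version of it holds for every kernel, it also yields the optimal risk of kernel rules without a bandwidth.

\section{Setup and Background}

\subsection{Setup and Notation}

The pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. Throughout, the law $\mu$ of $X$ is an atomless probability measure on $\R^D$, and $|Y|\le b$ for a constant $b$. We write $Q_x$ for the law of $Y$ given $X=x$, and $f(x)$ and $s^2(x)$ for its mean and variance. No continuity of these objects is assumed. The pointwise risk is
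\[
R_n(x)=\E\big(\hat f_n(x)-f(x)\big)^2 .
\]
When $Y\in\{-1,1\}$ we classify by the sign of $\hat f_n$, breaking ties arbitrarily. In the \emph{label-noise model}, $Y$ is a measurable target $f^*(X)\in\{-1,1\}$, flipped independently with probability $q<1/2$. The \emph{clean error} is then $\mu\{\operatorname{sign}\hat f_n\ne f^*\}$.

We write $B(x,r)$ for the closed ball; all our estimates pass to open balls by monotone convergence. The notation $u\sim v$ means $u/v\to1$. A point $x$ in the support of $\mu$ is a \emph{Lebesgue point} of $g$ if the $\mu$-average of $|g-g(x)|$ over $B(x,r)$ tends to $0$ with $r$. We call $x$ \emph{regular} if it is a Lebesgue point of $x'\mapsto\int h\rd Q_{x'}$ for every $h\in C([-b,b])$, and hence of $f$ and $s^2$. The Besicovitch differentiation theorem \citep[Chapter 2]{mattila} and the separability of $C([-b,b])$ show that $\mu$-almost every point is regular.

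We call $\mu$ \emph{stratified} if it is a countable sum of measures $\mu_j$, where $\mu_j$ has a density with respect to the volume measure of an embedded $C^1$ submanifold $\M_j$ of dimension $d_j\in\{1,\dots,D\}$. The submanifolds may intersect. Every distribution with a Lebesgue density is stratified. By Claim~\ref{cl:ball} in Appendix~\ref{app:a}, $\mu_j$-almost every $x$ satisfies
\begin{equation}\label{eq:ball}
\mu(B(x,r))\sim c\,r^{d}\quad\text{as }r\to0,\qquad 0<c<\infty,
\end{equation}
with $d=d_j$. We write $\LID(x)=d$ at such points. Note that \eqref{eq:ball} gives $\mu(B(x,r))\le Cr^d$ for all $r>0$, with $C$ depending on $x$.

\subsection{Convolutions and Local Intrinsic Dimension}

Consider two unnormalized convolutions at log scale $\delta$,
\[
\Phi_\N(x,\delta)=\E\exp\big(-\tfrac12e^{-2\delta}\|x-X\|^2\big),\qquad
\Phi_\beta(x,\delta)=\E\Big[1-\exp\big(-e^{\beta\delta}\|x-X\|^{-\beta}\big)\Big],
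\]
and their logarithmic derivatives $\Delta_\N=\partial_\delta\log\Phi_\N$ and $\Delta_\beta=\partial_\delta\log\Phi_\beta$. The first derivative is the quantity that FLIPD computes from a score function. \citet{leung} showed that $\Delta_\N(x,\delta)\to\LID(x)$ as $\delta\to-\infty$ on separated unions of submanifolds, under continuity and moment conditions. They write the derivative as a ratio of two kernel integrals and extract the factor $e^{d\delta}$ from both. We will treat $\Delta_\beta$ in the same way.

The kernel in $\Phi_\beta$ has a heavy tail, so distant points may dominate. Whether they do is decided by the potential $I_\beta$, and when it is finite we also need the corresponding average of $f$:
\[
I_\beta(x)=\E\|x-X\|^{-\beta},\qquad f_\beta(x)=\frac{\E\big[\|x-X\|^{-\beta}f(X)\big]}{I_\beta(x)} .
\]

\section{Related Work}

The closest works are those of \citet{devroye} and \citet{barzilai}. The former also showed that the Hilbert kernel estimate can fail to converge almost surely at individual points. The latter point out that, for low-dimensional data, the intrinsic dimension takes the place of $D$. \citet{mitra} proved that the Hilbert kernel has pointwise risk asymptotic to $s^2(x)/\log n$ under regularity conditions. \citet{wang} extended its consistency to a known Riemannian manifold, using geodesic distances. Singular kernels attain polynomial rates when combined with a bandwidth or a number of neighbours that depends on $n$ \citep{belkin18,belkin19}. Recent work studies the adversarial risk of interpolators \citep{peng} and harmful overfitting in Sobolev spaces \citep{karhadkar}. Finite-sample aspects of dimension estimation with Gaussian kernels are treated by \citet{andersson} and \citet{seo}.

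Several of our tools are classical. \citet{breiman} found the limit laws of averages with heavy-tailed random weights when the weights are independent of the averaged variables, and the binary case is the generalized arcsine law of \citet{lamperti}. We adapt this argument to labels that depend on the inputs. The integral formula for $\E\sum_iw_i^2$ and its Tauberian converse appear, in other forms, in \citet{fuchs} and \citet{mason}. We include a short proof and claim no novelty for them; what we add is their identification with a dimension estimator and the consequences for learning. Our integrality statement rests on theorems of \citet{marstrand} and \citet{preiss}.

\section{Result Statements and Discussion}

We begin with the limiting behaviour of the prediction at a point, for every exponent.

\begin{theorem}\label{th:manifold}
Let $\mu$ be stratified and $\beta>0$. The following hold for $\mu$-almost every $x$, with $a=\LID(x)/\beta$.
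\begin{enumerate}
\item[(i)] If $a>1$, then $\hat f_n(x)\to f_\beta(x)$ almost surely.
\item[(ii)] If $a\le1$, then $R_n(x)\to(1-a)s^2(x)$.
\item[(iii)] If $a<1$, then for every $t$ with $Q_x(\{t\})<1$,
\[
\Prob\big(\hat f_n(x)>t\big)\to\frac1{\pi a}\arg\big(A_-+e^{\mathrm i\pi a}A_+\big),\qquad A_\pm=\int\big((y-t)_\pm\big)^a\rd Q_x(y).
\]
\end{enumerate}
\end{theorem}

The three kinds of overfitting can therefore coexist in one dataset, on strata of different dimensions. To state the profile, set $F_1=0$ and
\begin{equation}\label{eq:F}
F_a(q)=\frac12-\frac1{\pi a}\arctan\Big((1-2q)\tan\frac{\pi a}2\Big),\qquad 0<a<1,\quad 0\le q\le\tfrac12 .
\end{equation}

\begin{corollary}\label{cor:profile}
Let $\mu$ be stratified, with $a(x)=\LID(x)/\beta\le1$ almost everywhere. Then, almost surely,
\[
\int(\hat f_n-f)^2\rd\mu\to\int\big(1-a(x)\big)s^2(x)\rd\mu(x).
\]
If $Y\in\{-1,1\}$ and $q(x)=(1-|f(x)|)/2$, the classification error in excess of the Bayes error converges almost surely to $\int(1-2q(x))F_{a(x)}(q(x))\rd\mu(x)$. In the label-noise model, the clean error converges almost surely to $\int F_{a(x)}(q)\rd\mu(x)$. Moreover,
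\begin{equation}\label{eq:linear}
\frac{\sin\pi a}{\pi a}\,q\le F_a(q)\le q,\qquad F_a'(0)=\frac{\sin\pi a}{\pi a}.
\end{equation}
\end{corollary}

For inputs with a density the profile is $F_{D/\beta}$, which closes the gap in the bounds of \citet{barzilai}. It is of order $q$, and moves from zero at $\beta=D$ to the nearest neighbour value $q$ as $\beta\to\infty$. The corollary also shows that the test error of the Hilbert kernel converges almost surely, although its individual predictions need not. On a $d$-dimensional submanifold that kernel retains the fraction $1-d/D$ of the noise, so for $d\ll D$ it does little better than one nearest neighbour.

Our second result removes all geometric assumptions.

\begin{theorem}\label{th:general}
Let $\mu$ be any atomless distribution and $\beta>0$. The following hold for $\mu$-almost every $x$.
\begin{enumerate}
\item[(i)] If $I_\beta(x)<\infty$, then $\hat f_n(x)\to f_\beta(x)$ almost surely.
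\item[(ii)] If $I_\beta(x)=\infty$ and $s^2(x)>0$, then $R_n(x)$ converges if and only if $k=\lim_{\delta\to-\infty}\Delta_\beta(x,\delta)$ exists. In that case $R_n(x)\to(1-k/\beta)s^2(x)$.
\item[(iii)] Whenever the limit $k$ exists, it equals $\beta$ or is an integer in $[0,\beta)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:general}
Let $\mu$ be any atomless distribution and $\beta>0$.
\begin{enumerate}
\item[(i)] We have $R_n\to0$ almost everywhere for every bounded label distribution if and only if, almost everywhere, $I_\beta(x)=\infty$ and $\Delta_\beta(x,\delta)\to\beta$.
\item[(ii)] If $I_\beta=\infty$ almost everywhere, which is always so for $\beta\ge D$, the expected clean error has upper limit at most $2q$ for every target.
\item[(iii)] Otherwise, there are a target and an $\epsilon>0$ for which the expected clean error has lower limit at least $\epsilon$ for all $q\in[0,1/2)$.
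\end{enumerate}
\end{corollary}

A tempered limit thus forces an integer dimension. For example, the natural measure on the middle-thirds Cantor set is benign at $\beta=\log2/\log3$. For every larger $\beta$, the risk fails to converge at almost every point with $s^2(x)>0$. We verify this after the proof.

We next ask how much can be gained from another kernel. Let $K:\R^D\times\R^D\to(0,\infty]$ be measurable, finite off the diagonal, and independent of $n$. It may depend on $\mu$. Let $R_n^K(x;f)$ be the risk of \eqref{eq:nw} with $w_i\propto K(x,X_i)$. This covers, for instance, softmax attention over the labels with any fixed score function.

\begin{theorem}\label{th:kernels}
Let $\mu$ be atomless with compact support, and let $Y=f(X)+\xi$, where $\xi$ is bounded, centred, independent of $X$, and has variance $s^2>0$. Let $\bar R_n^K(x)$ be the maximum of $R_n^K(x;f)$ as $f$ ranges over the $D$ coordinate functions and $\|\cdot\|^2$.
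\begin{enumerate}
\item[(i)] For every $K$ and every $x$,
\[
\limsup_{n\to\infty}\,(\log n)\,\bar R_n^K(x)\ge\frac{s^2}2\qquad\text{and}\qquad\sum_{n\ge2}\frac{\bar R_n^K(x)}n=\infty .
\]
\item[(ii)] Suppose that $x$ satisfies \eqref{eq:ball} with $d\ge1$. Let $K(x,x')=e^{dL}L^{-1/2}\log L$, where $L=\max(e,-\log\|x-x'\|)$. Then $(\log n)R_n^K(x;f)\to s^2/2$ for every H\"older continuous $f$.
\item[(iii)] Suppose that $x$ and $\tilde x$ satisfy \eqref{eq:ball} with exponents $0<d<\tilde d$, and that $K$ is a nonincreasing function of distance. Then $\bar R_n^K(x)$ and $\bar R_n^K(\tilde x)$ cannot both tend to $0$.
\end{enumerate}
\end{theorem}

The logarithmic rate of \citet{mitra} is therefore unavoidable without a bandwidth, and their constant can be improved by a factor of exactly two. Integrating the series in (i) shows that no kernel has integrated risk $O((\log n)^{-1-\epsilon})$ on all of these $D+1$ functions.

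The obstruction in (iii) disappears if the exponent is learned. Evaluating $\Delta_\N$ on the empirical measure at scale $\sigma_n=1/\log n$ gives
\begin{equation}\label{eq:betan}
\beta_n(x)=\frac{\sum_i\sigma_n^{-2}\|x-X_i\|^2\exp(-\|x-X_i\|^2/2\sigma_n^2)}{\sum_i\exp(-\|x-X_i\|^2/2\sigma_n^2)} .
\end{equation}
For $n\ge2$ this function is positive and continuous, so \eqref{eq:nw} with exponent $\beta_n(x)$ is still a continuous interpolator.

\begin{theorem}\label{th:adaptive}
For every stratified $\mu$ and every bounded label distribution, the interpolator with exponent $\beta_n(x)$ satisfies $R_n(x)\to0$ for $\mu$-almost every $x$.
\end{theorem}

\section{Proofs}

We fix $x$ and write $r_i=\|x-X_i\|$. We put $V=\|x-X\|^{-\beta}$ and $V_i=r_i^{-\beta}$, or $V=K(x,X)$ and $V_i=K(x,X_i)$ for a general kernel. In either case $0<V<\infty$ almost surely. Let
\[
S_n=\sum_{i=1}^nV_i,\qquad v_n=\E\sum_{i=1}^nw_i^2,\qquad\varphi(\lambda)=\E\big[1-e^{-\lambda V}\big].
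\]
The function $\varphi$ is a smooth increasing bijection from $(0,\infty)$ to $(0,1)$. For $u=\varphi(\lambda)$, define
\[
\alpha(u)=\frac{\lambda\varphi'(\lambda)}{\varphi(\lambda)},\qquad\psi(u)=u\big(1-\alpha(u)\big).
\]
For the power kernel, $\Phi_\beta(x,\delta)=\varphi(e^{\beta\delta})$ and $\Delta_\beta(x,\delta)=\beta\,\alpha(\Phi_\beta(x,\delta))$. Whenever the weights depend only on the inputs, conditioning on the inputs gives
\begin{equation}\label{eq:bv}
R_n(x)=\E\sum_iw_i^2s^2(X_i)+\E\Big(\sum_iw_i\big(f(X_i)-f(x)\big)\Big)^2 .
\end{equation}
The next proposition contains \eqref{eq:main}, with $\delta_n$ defined by $\Phi_\beta(x,\delta_n)=U_n$.

\begin{prop}\label{pr:identity}
The function $\psi$ is increasing and $0<\alpha<1$. If $n\ge2$ and $U_n$ has the $\mathrm{Beta}(2,n-1)$ law, then $v_n=1-\E\,\alpha(U_n)$. Moreover, $v_n\to v$ if and only if $\alpha(u)\to1-v$ as $u\to0$.
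\end{prop}

\begin{proof}
We have
\begin{equation}\label{eq:psi}
\psi(\varphi(\lambda))=\E\big[1-(1+\lambda V)e^{-\lambda V}\big]=\int_0^\infty\tau e^{-\tau}\,\Prob(\lambda V>\tau)\rd\tau .
\end{equation}
This increases from $0$ to $1$, with derivative $\lambda\E[V^2e^{-\lambda V}]$ in $\lambda$, which proves the first assertion. Since $S_n^{-2}=\int_0^\infty\lambda e^{-\lambda S_n}\rd\lambda$, independence and integration by parts give
\begin{align}
v_n&=n\int_0^\infty\lambda\,\E[V^2e^{-\lambda V}]\,(1-\varphi(\lambda))^{n-1}\rd\lambda=n\int_0^1(1-u)^{n-1}\rd\psi(u)\label{eq:laplace}\\
&=\int_0^1\big(1-\alpha(u)\big)\,n(n-1)u(1-u)^{n-2}\rd u .\label{eq:beta}
\end{align}
This is the identity. As $U_n\to0$ in probability, convergence of $\alpha$ implies that of $v_n$.

Conversely, let $v_n\to v$ and $G(t)=\psi(1-e^{-t})$. By \eqref{eq:laplace} and monotonicity in $z$, we have $z\int e^{-zt}\rd G(t)\to v$ as $z\to\infty$. For nondecreasing $G$ with $G(0)=0$, Karamata's Tauberian theorem \citep[Theorem 1.7.1$'$]{bingham} says that this is equivalent to $G(t)/t\to v$ as $t\to0$. Hence $\psi(u)/u\to v$.
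\end{proof}

\subsection{Manifold Case: Theorem~\ref{th:manifold} and Corollary~\ref{cor:profile}}

We use the following locality property, proved in Appendix~\ref{app:a}.

\begin{prop}\label{pr:local}
If $I_\beta(x)=\infty$ and $x$ is a Lebesgue point of a bounded function $g$, then $\E\sum_iw_i|g(X_i)-g(x)|\to0$.
\end{prop}

Applying it to $f$ and $s^2$ in \eqref{eq:bv}, we find that at regular points with $I_\beta(x)=\infty$,
\begin{equation}\label{eq:risk}
R_n(x)=s^2(x)\,v_n+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:manifold}]
Let $x$ be regular and satisfy \eqref{eq:ball}. Then $\Prob(V>t)\sim ct^{-a}$ as $t\to\infty$, and $\Prob(V>t)\le Ct^{-a}$ for all $t>0$. In particular, $I_\beta(x)<\infty$ exactly when $a>1$. The strong law of large numbers, applied to $\sum_iV_iY_i$ and $S_n$, gives (i).

Let $a\le1$. We write $1-\alpha$ as the ratio $\psi(\varphi(\lambda))/\varphi(\lambda)$ and extract the factor $\lambda^a=e^{d\delta}$ from both terms. Dominated convergence in \eqref{eq:psi} gives
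\begin{equation}\label{eq:num}
\lambda^{-a}\psi(\varphi(\lambda))\to c\,\Gamma(2-a)\quad\text{as }\lambda\to0 .
\end{equation}
If $a=1$, then $\varphi(\lambda)/\lambda\to\E V=\infty$, so $\alpha\to1$. If $a<1$, take any continuous $g\ge0$ on $[-b,b]$ and write
\[
\lambda^{-a}\,\E\big[1-e^{-\lambda Vg(Y)}\big]=\int_0^\infty\lambda^{-a}\,\E\big[g(Y)e^{-\tau g(Y)}\mathbf 1(\lambda V>\tau)\big]\rd\tau .
\]
The event $\lambda V>\tau$ says that $X$ lies in a small ball around $x$. By regularity, the integrand tends to $c\tau^{-a}\int ge^{-\tau g}\rd Q_x$. It is bounded by the integrable function $C\tau^{-a}\min(\|g\|_\infty,1/\tau)$. Therefore
\begin{equation}\label{eq:den}
\lambda^{-a}\,\E\big[1-e^{-\lambda Vg(Y)}\big]\to c\,\Gamma(1-a)\int g^a\rd Q_x .
\end{equation}
Dividing \eqref{eq:num} by the case $g=1$ of \eqref{eq:den} gives $1-\alpha\to1-a$. Thus $\Delta_\beta(x,\delta)\to\LID(x)$ whenever $a\le1$, and (ii) follows from Proposition~\ref{pr:identity} and \eqref{eq:risk}.

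For (iii), let $\lambda_n=(c\,\Gamma(1-a)n)^{-1/a}$ and $T_\pm=\lambda_n\sum_iV_i(Y_i-t)_\pm$. Then $\hat f_n(x)>t$ exactly when $T_+>T_-$. For $z_\pm\ge0$, apply \eqref{eq:den} to $g(y)=z_+(y-t)_++z_-(y-t)_-$. At most one summand is nonzero at each $y$, so
\[
\E e^{-z_+T_+-z_-T_-}=\big(\E e^{-\lambda_nVg(Y)}\big)^n\to\exp\big(-A_+z_+^a-A_-z_-^a\big).
\]
Hence $(T_+,T_-)$ converges in law to $(A_+^{1/a}Z,A_-^{1/a}Z')$, where $Z$ and $Z'$ are independent with Laplace transform $e^{-z^a}$. Since $A_++A_->0$, the difference of these limits has no atom. It is known \citep{lamperti,james} that $(Z'/Z)^a$ has density
\[
\frac{\sin\pi a}{\pi a\,(1+2y\cos\pi a+y^2)}=\frac1{\pi a}\frac{\mathrm d}{\mathrm dy}\arg\big(1+e^{\mathrm i\pi a}y\big),\qquad y>0 .
\]
Integrating over $0<y<A_+/A_-$, with upper limit $\infty$ if $A_-=0$, proves (iii).
\end{proof}

By Theorem~\ref{th:manifold}, $\hat f_n(x)$ converges in law for almost every $x$. The next proposition, also proved in Appendix~\ref{app:a}, turns this into almost sure convergence of the test error.

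\begin{prop}\label{pr:as}
Under the assumptions of Corollary~\ref{cor:profile}, let $\ell:\R^D\times[-b,b]\to\R$ be bounded, measurable, and uniformly Lipschitz in its second argument. Then, almost surely,
\[
\int\ell(x,\hat f_n(x))\rd\mu(x)\to\int\lim_{m\to\infty}\E\,\ell(x,\hat f_m(x))\rd\mu(x).
\]
\end{prop}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
For regression, take $\ell(x,y)=(y-f(x))^2$. The excess classification error is $\int|f|\,\mathbf 1(\operatorname{sign}\hat f_n\ne\operatorname{sign}f)\rd\mu$. Consider a point with $f(x)<0$; the case $f(x)>0$ is symmetric. If $a=1$, then $\hat f_n(x)\to f(x)$ in probability. If $a<1$, then $A_+=q(x)$ and $A_-=1-q(x)$ at $t=0$, and
\[
\frac1{\pi a}\arg\big(1-q+qe^{\mathrm i\pi a}\big)=F_a(q),
\]
as one sees by factoring out $e^{\mathrm i\pi a/2}$. The limit in Theorem~\ref{th:manifold}(iii) is continuous at $t=0$. In both cases, then, the limit law has no atom at $0$. We may therefore bound the indicator above and below by Lipschitz functions, apply Proposition~\ref{pr:as}, and let the two bounds approach each other. In the label-noise model, the clean error is the excess error divided by $1-2q$.

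Finally, for $a<1$,
\[
F_a'(q)=\frac{\sin\pi a}{\pi a}\cdot\frac1{1-2q(1-q)(1-\cos\pi a)}
\]
is increasing on $[0,1/2]$. Together with $F_a(0)=0$ and $F_a(1/2)=1/2$, this gives \eqref{eq:linear}.
\end{proof}

\subsection{General Case: Theorem~\ref{th:general} and Corollary~\ref{cor:general}}

A \emph{tangent measure} of $\mu$ at $x$ is a nonzero Radon measure that is a vague limit of measures $c_j\,\mu(x+\rho_j\,\cdot)$, with $c_j>0$ and $\rho_j\to0$. We need two published results.
\begin{itemize}
\item Preiss's theorem \citep[Theorem 14.16]{mattila}: for $\mu$-almost every $x$, if $\nu$ is a tangent measure at $x$ and $z\in\operatorname{supp}\nu$, then $\nu(z+\cdot)$ is also a tangent measure at $x$.
\item Marstrand's theorem \citep[Theorem 14.10]{mattila}: if $\nu$ is a Radon measure, $k>0$, and $\lim_{r\to0}r^{-k}\nu(B(z,r))$ exists in $(0,\infty)$ on a set of positive $\nu$-measure, then $k$ is an integer.
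\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Part (i) is the strong law of large numbers. Part (ii) follows from \eqref{eq:risk} and Proposition~\ref{pr:identity}.

For (iii), let $x$ satisfy the conclusion of Preiss's theorem. We know that $0\le k\le\beta$, so we may assume $0<k<\beta$. Since $\lambda\varphi'(\lambda)/\varphi(\lambda)\to k/\beta$, the function $\varphi$ is regularly varying at $0$ with index $k/\beta\in(0,1)$. For such an index, Karamata's theorem gives $\Prob(V>t)\sim\varphi(1/t)/\Gamma(1-k/\beta)$ \citep[Corollary 8.1.7]{bingham}. In terms of balls,
\begin{equation}\label{eq:rv}
\frac{\mu(B(x,Rr))}{\mu(B(x,r))}\to R^k\quad\text{as }r\to0,\text{ for every }R>0 .
\end{equation}
By vague compactness, the measures $\mu(x+r\,\cdot)/\mu(B(x,r))$ have a nonzero subsequential limit $\nu$. Moreover, \eqref{eq:rv} shows that every tangent measure at $x$ gives $B(0,R)$ a mass proportional to $R^k$. This holds first for radii whose spheres have no mass, and then for all radii by monotonicity. By Preiss's theorem, $\nu(B(z,R))=c_zR^k$ with $0<c_z<\infty$ for every $z\in\operatorname{supp}\nu$. Marstrand's theorem shows that $k$ is an integer.
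\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
We start with (iii). If $I_\beta<\infty$ on a set of positive measure, then for some $r>0$ there is a set $E$ of positive measure on which
\[
\int_{B(x,r)}\|x-x'\|^{-\beta}\rd\mu(x')<\tfrac12I_\beta(x)<\infty .
\]
Shrink $E$ to have diameter less than $r$ and still positive measure. Let $f^*=1$ on $E$ and $f^*=-1$ elsewhere. Since $f=(1-2q)f^*$, we have $f_\beta<0$ on $E$. Theorem~\ref{th:general}(i) gives the claim with $\epsilon=\mu(E)$.

For (i), sufficiency follows from \eqref{eq:risk} and Proposition~\ref{pr:identity}. The example above shows that $I_\beta=\infty$ is necessary. Labels that are independent fair signs have $R_n(x)=v_n$, so $\Delta_\beta\to\beta$ is necessary too.

For (ii), an error at $x$ requires the labels that differ from $f^*(x)$ to have total weight at least $1/2$. By Proposition~\ref{pr:local}, their expected weight is at most $q+o(1)$. Markov's inequality and the reverse Fatou lemma give the bound $2q$. Lastly, the Besicovitch theorem shows that $r^D/\mu(B(x,r))$ has a finite limit for $\mu$-almost every $x$. At such points $I_\beta(x)=\infty$ for all $\beta\ge D$.
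\end{proof}

For the Cantor measure, $\mu(B(x,r))$ is bounded above and below by multiples of $r^d$ for $r\le1$, where $d=\log2/\log3$. If $\beta=d$, then \eqref{eq:psi} is $O(\lambda)$ and $\varphi(\lambda)/\lambda\to\infty$, so $\Delta_\beta\to\beta$. If $\beta>d$, then $\varphi(\lambda)$ has exact order $\lambda^{d/\beta}$. The only possible limit of $\Delta_\beta$ is then $d$, which Theorem~\ref{th:general}(iii) excludes.

\subsection{Other Kernels: Theorem~\ref{th:kernels} and Theorem~\ref{th:adaptive}}

\begin{proof}[Proof of Theorem~\ref{th:kernels}]
The idea for (i) is that the bias decreases only as fast as the variance accumulates over sample sizes. We have
\[
\sum_iw_ir_i^2=\sum_iw_i\big(\|X_i\|^2-\|x\|^2\big)-2\Big\langle x,\sum_iw_i(X_i-x)\Big\rangle .
\]
By \eqref{eq:bv}, there is thus a constant $c_x>0$ with
\begin{equation}\label{eq:two}
\bar R_n^K(x)\ge s^2v_n,\qquad\bar R_n^K(x)\ge c_x\,\E\Big(\sum_iw_ir_i^2\Big)^2 .
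\end{equation}
If $\E V<\infty$, then $\sum_iw_ir_i^2$ converges almost surely to a positive constant. Hence $\liminf_n\bar R_n^K(x)>0$, and (i) holds.

Assume now that $\E V=\infty$. Then $m(u)=u/\varphi^{-1}(u)\to\infty$ as $u\to0$, and differentiation gives
\begin{equation}\label{eq:m}
\log\frac{m(u)}{m(1/2)}=\int_u^{1/2}\frac{1-\alpha(t)}{\alpha(t)}\frac{\mathrm dt}t .
\end{equation}
In Bernoulli trials with parameter $t$, the second success occurs at trial $n$ with probability $(n-1)t^2(1-t)^{n-2}$. If $B_{N,t}$ is binomial with parameters $N$ and $t$, then $\Prob(B_{N,t}\le1)\le2\,\E(1+B_{N,t})^{-1}\le2/(Nt)$. So \eqref{eq:beta} yields
\begin{equation}\label{eq:sum}
\sum_{n=2}^N\frac{v_n}n=\int_0^1\big(1-\alpha(t)\big)\Prob(B_{N,t}\ge2)\frac{\mathrm dt}t\ge\int_{1/N}^1\big(1-\alpha(t)\big)\frac{\mathrm dt}t-2 .
\end{equation}
If $\sum_nv_n/n$ were finite, then $\int_0^1\psi(t)t^{-2}\rd t$ would be finite. Monotonicity of $\psi$ would give $1-\alpha(u)\le2\int_u^{2u}\psi(t)t^{-2}\rd t\to0$, and \eqref{eq:m} would stay bounded. This contradicts $m(u)\to\infty$, so the series in (i) diverges.

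If $\limsup_nv_n\log n\ge1/2$, the first claim of (i) follows from \eqref{eq:two}. Otherwise, $v_n\le\gamma/\log n$ for some $\gamma<1/2$ and all large $n$. Then $\alpha\to1$ by Proposition~\ref{pr:identity}, and \eqref{eq:m} and \eqref{eq:sum} give
\[
m(1/n)\le(\log n)^{\gamma+o(1)} .
\]
Let $\lambda_n=\varphi^{-1}(1/n)=1/(n\,m(1/n))$. For $n\ge2$,
\[
\Prob(\lambda_nS_n\le2)\ge\E e^{-\lambda_nS_n}-e^{-2}=(1-1/n)^n-e^{-2}\ge\tfrac1{10}.
\]
By the law of large numbers, for some $c_0>0$ we have $\sum_iV_ir_i^2\ge c_0n$ with probability tending to one. Thus, for large $n$, $\sum_iw_ir_i^2\ge c_0/(2m(1/n))$ with probability at least $1/20$. By \eqref{eq:two}, $\bar R_n^K(x)\ge(\log n)^{-2\gamma-o(1)}$, so $(\log n)\bar R_n^K(x)\to\infty$. This proves (i).

Part (ii) is a computation with Proposition~\ref{pr:identity}, given in Appendix~\ref{app:b}.

For (iii), suppose that $\bar R_n^K(x)\to0$. Then $v_n\to0$ and $\alpha\to1$, so $\varphi(\lambda)=\lambda^{1+o(1)}$. It follows that $\Prob(V>t)\le\varphi(1/t)/(1-e^{-1})=t^{-1+o(1)}$. The sets $\{K(x,\cdot)>t\}$ and $\{K(\tilde x,\cdot)>t\}$ are balls of the same radius, and $\mu(B(\tilde x,r))\le C\mu(B(x,r))^{\tilde d/d}$ for all $r$. Hence $\Prob(K(\tilde x,X)>t)\le t^{-\tilde d/d+o(1)}$, and $\E K(\tilde x,X)<\infty$. As shown after \eqref{eq:two}, this keeps $\bar R_n^K(\tilde x)$ away from zero.
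\end{proof}

For the last theorem we need consistency to survive a small random error in the exponent. This is proved in Appendix~\ref{app:b}.

\begin{prop}\label{pr:stable}
Let $x$ be regular and satisfy \eqref{eq:ball}. If the exponent is a positive function of $x,X_1,\dots,X_n$ that tends to $d$ in probability, then $R_n(x)\to0$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:adaptive}]
Let $x$ be as in Proposition~\ref{pr:stable}, and put $k_j(t)=t^je^{-t^2/2}$ for $j\in\{0,2\}$. By \eqref{eq:ball} and dominated convergence, as $\sigma\to0$,
\[
\sigma^{-d}\,\E k_j(r_1/\sigma)=-\int_0^\infty k_j'(t)\,\frac{\mu(B(x,\sigma t))}{\sigma^d}\rd t\to cd\int_0^\infty t^{j+d-1}e^{-t^2/2}\rd t .
\]
These are the two limits of \citet[Propositions 1 and 2]{leung}, obtained here from \eqref{eq:ball} alone. Their ratio is $d$. Since $0\le k_j\le1$ and $n\sigma_n^d\to\infty$, Chebyshev's inequality shows that each sum in \eqref{eq:betan}, divided by its mean, tends to $1$ in probability. Thus $\beta_n(x)\to d$ in probability, and Proposition~\ref{pr:stable} applies.
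\end{proof}

\section{Conclusions and Future Work}

The noise retained by the Nadaraya--Watson interpolator is determined by the logarithmic derivative of a convolution, and so by the local intrinsic dimension. This gives its exact overfitting profile on unions of submanifolds, a criterion for consistency on arbitrary atomless distributions, and the optimal pointwise risk of bandwidth-free kernels.

Some questions remain. We assumed bounded labels and gave no rate of convergence to the tempered profile. The criterion in Corollary~\ref{cor:general}(i) concerns consistency at almost every point, and the integrated risk could vanish under weaker conditions. Likewise, the constant $1/2$ in Theorem~\ref{th:kernels} is pointwise. For the integrated risk we have only excluded rates that are summable against $1/n$, and the exact optimum is open.

\appendix

\section{Proofs for the Manifold Case}\label{app:a}

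\begin{claim}\label{cl:ball}
If $\mu=\sum_j\mu_j$ is stratified, then \eqref{eq:ball} holds with $d=d_j$ at $\mu_j$-almost every $x$.
\end{claim}

\begin{proof}
Near $x\in\M_j$, the submanifold is a $C^1$ graph over its tangent space, with derivative zero at $x$. The volume of $\M_j\cap B(x,r)$ is therefore asymptotic to that of a $d_j$-dimensional ball of radius $r$. By the differentiation theorem, $r^{-d_j}\mu_j(B(x,r))$ has a positive finite limit at $\mu_j$-almost every $x$. The same theorem gives $\mu_j(B(x,r))/\mu(B(x,r))\to(\mathrm d\mu_j/\mathrm d\mu)(x)$, which lies in $(0,1]$ at $\mu_j$-almost every $x$. Dividing the two limits proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:local}]
Let $\omega_n(r)=n\,\E[r^{-\beta}/(r^{-\beta}+S_{n-1})]$. This function is continuous and nonincreasing, and by exchangeability
\[
\E\sum_iw_ih(X_i)=\int h(x')\,\omega_n(\|x-x'\|)\rd\mu(x')
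\]
for every bounded $h$. In particular, $\omega_n(\|x-\cdot\|)$ integrates to one.

Given $\epsilon>0$, choose $\rho$ so that $|g-g(x)|$ has average at most $\epsilon$ on every ball around $x$ of radius at most $\rho$. Since $x$ lies in the support and is not an atom, some annulus $A=B(x,\rho)\setminus B(x,\rho')$ with $\rho'>0$ has positive mass. Since $S_n/n\to\infty$ almost surely,
\[
\omega_n(\rho)\,\mu(A)\le\E\sum_iw_i\mathbf 1(r_i>\rho')\le\E\min\big(1,n(\rho')^{-\beta}/S_n\big)\to0 .
\]
Now $\omega_n\le(\omega_n-\omega_n(\rho))_++\omega_n(\rho)$. By the layer-cake formula, the first term is a mixture of indicators of balls of radius at most $\rho$, and its $\mu$-integral is at most one. Therefore
\[
\E\sum_iw_i|g(X_i)-g(x)|\le\epsilon+2\|g\|_\infty\,\omega_n(\rho)\to\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:as}]
For an integer $1\le d\le\beta$ and $H\ge1$, let
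\[
E=\{x:\ H^{-1}r^d\le\mu(B(x,r))\le Hr^d\text{ for all }r\le1\}.
\]
These sets are disjoint for different $d$, and together they exhaust almost every point as $H\to\infty$. Since $\ell$ is bounded, it suffices to treat the integral over one such $E$. Let $J$ be its claimed limit. Fix $0<\eta\le1/(4d)$ and put $\rho=n^{-\eta}$. Below, the constants $C$ do not depend on $n$ or $\eta$, and an event is \emph{rare} if its probability is at most $\exp(-n^\kappa)$ for some $\kappa>0$ and all large $n$.

First take a sample whose size $N$ is Poisson with mean $n$. Let $\tilde f(x)$ be the interpolator computed only from the points in $B(x,\rho)$. A predictor computed from no points is set to $0$. Let $N(r)$ count the points in $B(x,r)$.

Apply Chernoff bounds at dyadic radii. Outside an event that is rare uniformly in $x\in E$, we have $N\le2n$ and $C^{-1}nr^d\le N(r)\le Cnr^d$ for all $r\in[n^{-1/(2d)},1]$. Using $r_i^{-\beta}=\beta\int_{r_i}^\infty r^{-\beta-1}\rd r$ and $\beta\ge d$, we then get
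\[
\sum_{r_i>\rho}r_i^{-\beta}\le Cn\rho^{d-\beta}(1+\eta\log n),\qquad\sum_ir_i^{-\beta}\ge C^{-1}n\rho^{d-\beta}\log n .
\]
For the second bound we integrated over $[n^{-1/(2d)},\rho]$. Hence $|\hat f_N(x)-\tilde f(x)|\le C\eta$ for large $n$. Put
\[
W=\int_E\ell(x,\hat f_N(x))\rd\mu(x),\qquad\tilde W=\int_E\ell(x,\tilde f(x))\rd\mu(x).
\]
By Fubini's theorem and Markov's inequality, $|W-\tilde W|\le C\eta$ outside a rare event. In particular, $|\E W-\E\tilde W|\le C\eta$ for large $n$.

Partition $\R^D$ into cubes $P$ of side $\rho$, and split $\tilde W$ into the contributions of the sets $E\cap P$. Each is bounded by $C\mu(E\cap P)$, and
\[
\sum_P\mu(E\cap P)^2\le\sup_P\mu(E\cap P)\le C\rho^d .
\]
Cubes whose indices are congruent modulo $4$ have disjoint $\rho$-neighbourhoods, so their contributions are independent. Hoeffding's inequality in each of the $4^D$ classes shows that $|\tilde W-\E\tilde W|>\eta$ is rare. Since $N\to\infty$ in probability, $\E W\to J$. Thus $|W-J|>C\eta$ is rare.

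Finally, $\Prob(N=n)\ge1/(3\sqrt n)$, so this event remains rare when we condition on $N=n$. The Borel--Cantelli lemma, followed by $\eta\to0$ along a sequence, completes the proof.
\end{proof}

\section{Proofs for Other Kernels}\label{app:b}

\begin{proof}[Proof of Theorem~\ref{th:kernels}(ii)]
Let $\chi(L)=L^{-1/2}\log L$. The function $e^{dL}\chi(L)$ is increasing for $L\ge e$. Inverting it and using \eqref{eq:ball} gives
\[
t\,\Prob(V>t)\sim c'\chi(\log t)\quad\text{as }t\to\infty,\qquad c'=c\sqrt d .
\]
A locally bounded, slowly varying function $h$ satisfies $\lambda\int_0^\infty e^{-\lambda t}h(t)\rd t\sim h(1/\lambda)$ as $\lambda\to0$ \citep[Section 1.7]{bingham}. With $\lambda=e^{-T}$, equation \eqref{eq:psi} therefore gives
\[
\frac{\mathrm d}{\mathrm dT}\frac{\varphi(\lambda)}\lambda=\frac{\psi(\varphi(\lambda))}\lambda\sim c'\chi(T),\qquad\text{and so}\qquad\frac{\varphi(\lambda)}\lambda\sim2c'T\chi(T).
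\]
Taking the ratio, and noting that $\log(1/\varphi(\lambda))\sim T$, we obtain $1-\alpha(u)\sim1/(2\log(1/u))$. For each $\epsilon\in(0,1)$, the variable $U_n$ lies in $[n^{-1-\epsilon},n^{-1+\epsilon}]$ with probability $1-O(n^{-\epsilon})$. Proposition~\ref{pr:identity} then gives $v_n\sim1/(2\log n)$.

It remains to show that the second term of \eqref{eq:bv} is $o(1/\log n)$. Put $g_i=|f(X_i)-f(x)|$, so that $g_i$ is bounded and $g_i\le Cr_i^\eta$ for some $\eta>0$. Then $\E[V_1g_1]<\infty$. Let $m_n=\E\min(V,\sqrt n)$, which has exact order $\sqrt{\log n}\,\log\log n$. Chebyshev's inequality for $\sum_i\min(V_i,\sqrt n)$ gives $\Prob(S_n<nm_n/2)=O(n^{-1/2})$.

Points with $V_i>\sqrt n$ have $g_i=O(n^{-\eta/(2d)})$. For the others,
\[
\E\Big(\sum_iV_ig_i\mathbf 1(V_i\le\sqrt n)\Big)^2\le n^2\big(\E[V_1g_1]\big)^2+Cn^{3/2}\,\E[V_1g_1]=O(n^2).
\]
Combining these bounds,
\[
\E\Big(\sum_iw_ig_i\Big)^2=O\big(m_n^{-2}+n^{-\eta/d}+n^{-1/2}\big)=o(1/\log n).\qedhere
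\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stable}]
Write $\beta$ for the random exponent, and $g=|f-f(x)|\le2b$. By \eqref{eq:bv} and bounded convergence, it suffices to show that $\max_iw_i$ and $\sum_iw_ig(X_i)$ tend to $0$ in probability. Let $N(r)=\#\{i:r_i\le r\}$ and $G(r)=\sum_{r_i\le r}g(X_i)$. Then
\begin{equation}\label{eq:layers}
S_n=\beta\int_0^\infty N(r)r^{-\beta-1}\rd r,\qquad\sum_iV_ig(X_i)=\beta\int_0^\infty G(r)r^{-\beta-1}\rd r .
\end{equation}

Fix $\epsilon\in(0,1)$. Choose $\rho>0$ such that $\mu(B(x,r))\ge cr^d/2$ and $\int_{B(x,r)}g\rd\mu\le\epsilon r^d$ for $r\le2\rho$. At any such radius, Chebyshev's inequality gives $N(r)\ge cnr^d/4$ and $G(r)\le2\epsilon nr^d$, except with probability $C/(\epsilon nr^d)$. Put $\rho_n=Hn^{-1/d}$ and sum these probabilities over the radii $2^j\rho_n\le2\rho$, $j\ge0$. For a large constant $H$, monotonicity of $N$ and $G$ yields an event of probability at least $1-\epsilon$ on which
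\[
N(r)\ge c_1nr^d\quad\text{and}\quad G(r)\le C_1\epsilon N(r)\qquad\text{for all }r\in[\rho_n,\rho].
\]
Here $c_1$ and $C_1$ depend only on $c$ and $d$. We work on this event.

Fix $M>1$, and restrict the first integral in \eqref{eq:layers} to $[\rho_n,M\rho_n]$ or to $[\rho/M,\rho]$. Since $\beta\to d$ in probability,
\[
S_n\ge\big(c_1d\log M+o_{\Prob}(1)\big)\max\big(H^d\rho_n^{-\beta},\,n\big).
\]
As $M$ is arbitrary, both $\rho_n^{-\beta}/S_n$ and $n/S_n$ tend to $0$ in probability on the event.

By \eqref{eq:ball}, $N(\rho_n)$ and $\rho_n/\min_ir_i$ are bounded in probability. Hence $\max_iV_i$ and $\sum_{r_i\le\rho_n}V_i$ are $O_{\Prob}(\rho_n^{-\beta})$, and in particular $\max_iw_i=o_{\Prob}(1)$ on the event. Splitting the second integral in \eqref{eq:layers} at $\rho_n$ and $\rho$ gives
\[
\sum_iw_ig(X_i)\le\frac{2b}{S_n}\sum_{r_i\le\rho_n}V_i+C_1\epsilon+\frac{2bn\rho^{-\beta}}{S_n}=C_1\epsilon+o_{\Prob}(1).
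\]
Since $\epsilon$ is arbitrary, the proposition follows.
\end{proof}

\end{document}
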